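# Learning with an Unknown Non-Markovian State Aggregation in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Introduction
2. Reinforcement Learning
3. Feature Reinforcement Learning
4. Learning the Aggregation
5. Conclusion

## 1 Introduction

A reinforcement learning agent must discover from its own experience which actions lead to reward. In a general environment no history occurs twice, so the agent has to treat some histories as alike. Hutter [10] showed that the resulting states need not be Markov. It is enough that histories in the same state have about the same optimal q-values.

Such an aggregation is defined by values the agent does not know. Johnston [12] examined two ways of coping with this. The U-Tree algorithm [16] builds its states from small pieces, but has no performance guarantee. MERL-A comes with a sample complexity bound, but the bound is linear in the number of complete models, and there are exponentially many trees. Johnston left the problem of finding the representation open.

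This report gives an agent that works only with the pieces and still has a guarantee. The agent is given $N$ candidate *cells*, such as all possible leaves of a U-Tree of a given depth. Suppose that some unknown $n$ of them form an approximate $Q^*$ or $V^*$ aggregation. There may be about $N^n$ ways to choose them. The agent

- uses computation proportional to $N^2$ per step;
- becomes near-optimal on average, up to the error of the best such aggregation, after a number of steps polynomial in $n$ and logarithmic in $N$;
- does its own exploration, along a single history with no resets.

The number of steps also depends on a coverage constant of the environment, and we show that this is unavoidable. For a partially observable Markov decision process (POMDP) with $S$ hidden states and $A$ actions, and trees that look back $L$ steps, the constant is at most $SA^L$. This holds however rich the observations are, and the hidden state need not be recoverable from them.

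To my knowledge, this is the first agent that combines time polynomial in $N$ with experience logarithmic in $N$ when the aggregation preserves only optimal values and actions. The main new ingredient is a splitting criterion that looks at where the agent can go, instead of at the values it has seen.

Sections 2 and 3 give definitions and two counterexamples. Section 4 discusses existing work, presents the agent and proves the main result, Theorem 1.

## 2 Reinforcement Learning

At time $t$ the agent $\Pi$ has seen a history $h_t$ and takes one of $A\ge2$ actions. The environment returns an observation and a reward $r_{t+1}\in[0,1]$, from a distribution that may depend on the action and on all of $h_t$. Observations and rewards come from finite sets, whose sizes play no role.

Fix $\gamma\in(0,1)$ and write $H=1/(1-\gamma)$. We scale the return to lie in $[0,1]$:

$$G_t=(1-\gamma)\sum_{i\ge0}\gamma^i r_{t+i+1}.$$

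The value of the agent is $V^\Pi(h_t)=\mathbb E[G_t\mid h_t]$. The optimal values satisfy

$$Q^*(h,a)=\mathbb E[(1-\gamma)r+\gamma V^*(h')\mid h,a],\qquad V^*(h)=\max_aQ^*(h,a),$$

where $r$ and $h'$ are the next reward and history. We measure performance by

$$\mathrm{Loss}(T)=\sum_{t=1}^T\mathbb E[V^*(h_t)-V^\Pi(h_t)].$$

Let $\Delta_t=V^*(h_t)-Q^*(h_t,a_t)\ge0$. The $t$-th term $l_t\in[0,1]$ of the loss satisfies $l_t=\mathbb E\Delta_t+\gamma l_{t+1}$. Summing gives

$$\mathrm{Loss}(T)\le H\Big(1+\sum_{t\le T}\mathbb E\Delta_t\Big).\tag{1}$$

We write $[\,\cdot\,]$ for the indicator of a statement, and $y_+=\max(y,0)$.

## 3 Feature Reinforcement Learning

### 3.1 Cells and Aggregations

The agent computes features $x(h)$ in a finite set $\mathcal X$, which may be huge. It is given a family $\mathcal C$ of $N$ subsets of $\mathcal X$, called cells. An *aggregation* $\phi$ is a partition of $\mathcal X$ into cells $c_1,c_2,\ldots\in\mathcal C$. Its error is

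$$\epsilon_\phi=\max_i\Big(\sup_{h:\,x(h)\in c_i}V^*(h)-\max_a\inf_{h:\,x(h)\in c_i}Q^*(h,a)\Big),$$

where cells containing no history are ignored.

This covers both kinds of aggregation studied in [10, 12]. If every $Q^*(\cdot,a)$ varies by at most $\epsilon$ within each cell, then $\epsilon_\phi\le\epsilon$. The same is true if $V^*$ varies by at most $\epsilon$ and each cell has a common optimal action. We use an aggregation only through the following lemma.

**Lemma 1:** Let $1/\eta$ be a positive integer and $\Theta=\{0,\eta,\ldots,1\}$. There are functions $W:\mathcal X\to\Theta$ and $a^\circ:\mathcal X\to\mathcal A$, constant on each cell of $\phi$, such that for every $h$, with $x=x(h)$,

$$W(x)\ge V^*(h)-H(\epsilon_\phi+\eta),\tag{2}$$

$$W(x)\le\mathbb E[(1-\gamma)r+\gamma W(x(h'))\mid h,a^\circ(x)].\tag{3}$$

**Proof:** On $c_i$, let $a^\circ$ attain $q_i=\max_a\inf_hQ^*(h,a)$. Let $W$ be the largest point of $\Theta$ not exceeding $q_i-\gamma H(\epsilon_\phi+\eta)$. Put $W=0$ if there is no such point or the cell contains no history.

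Since $V^*\le q_i+\epsilon_\phi$ on the cell and $1+\gamma H=H$, we have (2). Inequality (3) is trivial if $W(x)=0$. Otherwise, by (2), its right side is at least $Q^*(h,a^\circ(x))-\gamma H(\epsilon_\phi+\eta)\ge W(x)$. □

### 3.2 Coverage

The environment has *coverage $C$ at lag $L$* if

$$\sum_{\xi\in\mathcal X}\ \sup_{h_t,\Pi}\ P^\Pi\big(x(h_{t+L})=\xi\mid h_t\big)\le C.$$

We take $C$ and $L$ to be positive integers. Dividing the summands by $C$ defines a measure $\mu$ of total mass at most 1. For every history, policy and set $F\subseteq\mathcal X$,

$$P^\Pi\big(x(h_{t+L})\in F\mid h_t\big)\le C\mu(F).\tag{4}$$

The agent does not know $\mu$. The condition implies neither stationarity nor that random actions explore well. For an MDP and $L=1$ it is known as pushforward coverability [1, 17]. Larger lags are needed for features with memory, because one step does not refresh a window of past observations.

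### 3.3 Two Counterexamples

Both examples use the familiar combination lock. Fix $q\ge2$, a secret $\zeta\in\{0,1\}^q$ and $\gamma=1-1/q$. Time is divided into periods of $q$ steps. The reward is 1 at the end of a period whose actions spell $\zeta$, and 0 otherwise. From any history a reward is available within $2q$ steps, so $V^*\ge(1-\gamma)\gamma^{2q}\ge1/(16q)$.

Call an agent *blind* if its behaviour up to its first nonzero reward does not depend on $\zeta$. For uniformly random $\zeta$, its first $t$ actions earn a reward with probability at most $t2^{-q}/q$. Hence $\mathbb EG_t\le(t+q)2^{-q}/q$. For each $T\le2^{q-5}-q$ there is therefore a secret with

$$\mathrm{Loss}(T)\ge T/(32q).\tag{5}$$

#### 3.3.1 Splitting on values is not enough

Let the features be the position in the period, together with a flag showing whether all its actions so far were right. With singleton cells there is an exact $Q^*$ aggregation, and we may take $n=N=C=2q$ and $L=1$.

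U-Tree starts with one leaf and splits when backed-up values differ between fringe nodes. Until the first reward, all backed-up values are equal. So U-Tree does not split, is blind, and suffers (5). This remains true with any fringe depth, with the squared-error criterion suggested in [12], and with any exploration rule that sees features only through the leaves. The agent of Section 4 learns this problem in $\mathrm{poly}(q)$ steps.

#### 3.3.2 Coverage is necessary

Now let the environment reveal only the position. Let the features be the actions taken so far in the period. Every agent is blind.

Take as cells the sets that fix the position and an initial segment of the actions, so $N\le q2^q$. Grouping histories by position and by the place of the first mistake, if any, gives an exact $Q^*$ aggregation with $n\le q^2$. The coverage at lag 1 is at most $2^q$. By (5), no bound can be polynomial in $n$, $H$, $\log N$, $\log C$ and the inverse accuracy. A similar example appears in [18].

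## 4 Learning the Aggregation

### 4.1 Existing work

When the aggregation is known, Q-learning converges without the Markov property [15], and an optimistic version has a regret bound [6]. When it is unknown, BLB [14], MERL [13] and MERL-A [12] choose among complete representations, at a cost polynomial in their number.

OLIVE [11] needs experience only logarithmic in the number of candidate value functions, for example in episodic POMDPs whose $Q^*$ depends only on the current observation. It optimises over complete value functions, and this step is NP-hard even for tabular problems [5]. Efroni et al. [7] treat short windows from which the hidden state can be decoded, also without an efficient implementation.

Xie and Jiang [21] learn from a class containing $Q^*$ by comparing all pairs of its members, given data that already cover the environment. Mhammedi, Foster and Rakhlin [17] explore under pushforward coverability, using a simulator that can return to earlier states. The idea that a bound like (4) stops errors from compounding comes from these works.

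The closest computational result is due to Golowich, Moitra and Rohatgi [9]. They learn episodic block MDPs whose latent state is computed by a shallow decision tree, in quasi-polynomial time and with polynomially many samples. Their tree must yield a Markov state. The corollary in Section 4.4 asks only that it represent the optimal values and actions.

Our agent selects actions by an auction, an idea that goes back to Baum [3]. Its bidders are specialists in the sense of [8]. Setting prices so that total wealth cannot grow is defensive forecasting [20], which Appel and Kosoy [2] use for robust reinforcement learning with a bettor much like our house. Treating untested regions optimistically follows R-max [4].

### 4.2 The ART Algorithm

ART (Auction with Reach Test) keeps a tentative upper bound $\bar V$ on the values. An auction looks $L$ steps ahead to $\bar V$ and produces a price and a policy. When prices fall below $\bar V$, the agent lowers $\bar V$ *everywhere*, including places where it has no evidence. It withdraws the change from a poorly tested cell once it finds a way to reach that cell.

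#### 4.2.1 Notation

The inputs are $\mathcal C$, $n$, $C$, $L$, $\gamma$, an accuracy $\epsilon\in(0,1]$ and a lifetime $T$. Put $1/\eta=\lceil12H/\epsilon\rceil$ and $\Theta=\{0,\eta,\ldots,1\}$.

**Claims.** A claim $f=(c_f,a_f,\theta_f)\in\mathcal F:=\mathcal C\times\mathcal A\times\Theta$ says that action $a_f$ is worth at least $\theta_f$ on $c_f$. Its excess over a price $U$ is

$$u_f(x,U)=[x\in c_f]\,(\theta_f-U)_+.$$

**Constants.**

$$M=|\mathcal F|^2+1,\qquad\ell=\ln(4MT^2),\qquad K=\frac{2C}{\eta^2},\qquad\beta=\frac{\eta^2}{2nKA^L},\qquad J=\frac C\beta,$$

$$m=\left\lceil\Big(\frac{72JKA^Ln^2}{\eta^5}\Big)^2\ell\right\rceil,\qquad\lambda=\sqrt{\ell/m},\qquad z=2\sqrt{m\ell},\qquad b=\frac{6KA^Ln^2z}{\eta^4}.$$

They satisfy $\lambda\le\frac12$, $K\ge8$, $J\ge2$ and

$$1\le z\le5A^Lz/\eta\le b\le\eta m/(6J).\tag{6}$$

**Rounds and phases.** A round is $L$ steps and a phase is $m$ rounds. Within a round the features are $x_0,\ldots,x_L$, and action $a_j$ earns reward $r_j$. The last feature $x_L$ is the $x_0$ of the next round. A superscript $k$ identifies the round where needed.

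**Ceilings.** A ceiling $\nu$ has a height $v_\nu\in\Theta$, a multiset of *evidence* points in $\mathcal X$, and a list of *exempt* cells with union $X_\nu$. The ceilings define

$$\bar V(x)=\min\big(\{1\}\cup\{v_\nu:x\notin X_\nu\}\big).$$

A cell is *untested* for $\nu$ if it contains at most $b$ of the evidence points of $\nu$.

#### 4.2.2 Algorithm

Initially there are no ceilings. They change only between phases.

**Accounts.** For each $j<L$ there are $M$ accounts. Each pair of claims $(f,g)$ has a balance $B_j(f,g)$, and the *house* has a balance $B_j(\ast)$. All balances are set to 1 at the start of each phase.

**Acting.** At the start of a round, draw $e\in\{0,1\}$ with $P(e=1)=\eta$, and set $\omega_0=1$. For $j=0,\ldots,L-1$:

1. Define the demand for action $a$ at price $U$ by
$$d_j(a,U)=\sum_{f,g:\ a_g=a}B_j(f,g)\,u_f(x_0,U_0)\,u_g(x_j,U).$$
When $j=0$, read $U_0$ as the variable $U$.
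2. Let $U_j$ be the least $U\in[0,1]$ with $\sum_ad_j(a,U)\le\omega_jB_j(\ast)$.
3. By any fixed rule, choose a distribution $\pi_j$ with $d_j(a,U_j)\le\omega_jB_j(\ast)\pi_j(a)$ for all $a$.
4. Draw $a_j$ uniformly if $e=1$, and from $\pi_j$ if $e=0$. In both cases set $\omega_{j+1}=\omega_j\pi_j(a_j)$.

Demand is continuous in $U$ and vanishes at $U=1$, so steps 2 and 3 are possible. If $U_j>0$, the inequalities in both steps are equalities.

**Settling.** At the end of the round set $U_L=\bar V(x_L)$ and $y_j=(1-\gamma)r_j+\gamma U_{j+1}$. The *gains* of the accounts for step $j$ are

$$(f,g):\quad e\,u_f(x_0,U_0)\,u_g(x_j,U_j)\,[a_j=a_g]\,(y_j-U_j),$$

$$\text{house}:\quad e\,\omega_{j+1}(U_j-y_j).$$

Multiply each balance by $1+\lambda\cdot\text{gain}$.

**Testing.** At the end of a phase, with rounds numbered $k=1,\ldots,m$, make at most one change.

- *Reach test.* Look for a claim $f$, a ceiling $\nu$ and a cell $c$ untested for $\nu$ such that
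$$\sum_ke^k\,u_f(x_0^k,U_0^k)\,\big([x_L^k\in c\setminus X_\nu]-\beta\big)>z.\tag{7}$$
If there is one, add $c$ to the exempt cells of $\nu$.
- *Value test.* Otherwise, for $v\in\Theta$ let
$$I_v=\{k:U_0^k\le v-\eta,\ \bar V(x_0^k)>v\}.$$
If some $|I_v|\ge\eta m$, create a ceiling with height $v$, evidence $(x_0^k)_{k\in I_v}$ and no exempt cells.

A completed phase in which neither test fires is *quiet*.

The reach test concerns a conditional probability: the chance of arriving in $c\setminus X_\nu$ given that claim $f$ exceeds the price. A set that passes it has large $\mu$-measure, however rarely it appears in the data. So the number of exemptions does not grow with $m$, while each one discards only $b=O(\sqrt m)$ evidence points.

### 4.3 A Loss Bound for an Unknown Aggregation

Assume coverage $C$ at lag $L$. Fix an aggregation $\phi$ with at most $n$ cells, and take $W$ and $a^\circ$ from Lemma 1. For each round define

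$$R=(1-\gamma)\sum_{j<L}\gamma^jr_j,\qquad s=(W(x_0)-\eta-U_0)_+.$$

The proof uses four lemmas. The first always holds. The others hold on an event $\mathcal G$, defined below, of probability at least $1-1/T$.

**Lemma 2:** The gains of any account over a phase sum to at most $z$.

**Lemma 3:** At most $K$ ceilings are created, and each receives at most $J$ exempt cells.

**Lemma 4:** In a completed phase in which the reach test does not fire, $\sum_ks^k\le\eta b$.

**Lemma 5:** In a quiet phase, $\sum_k\big((1-\gamma^L)U_0^k-R^k\big)\le6\eta m$.

**Theorem 1** Let the environment have coverage $C$ at lag $L$. For every aggregation $\phi$ made of at most $n$ cells of $\mathcal C$, ART has the following properties, where

$$\Lambda=O\Big(n^7C^9A^{5L}H^{29}\epsilon^{-28}\log\frac{NAHT}{\epsilon}\Big).$$

(i) Its loss satisfies

$$\mathrm{Loss}(T)\le\gamma^{1-L}\left(\Big(\frac{\epsilon_\phi}{1-\gamma}+\epsilon\Big)T+\Lambda\right).$$

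(ii) Its prices learn the optimal value. If $h^k$ is the history at the start of round $k$ of the agent's life and $\kappa=\lfloor T/L\rfloor$, then

$$\sum_{k\le\kappa}\mathbb E\,|U_0^k-V^*(h^k)|\le\Big(\frac{2\epsilon_\phi}{1-\gamma}+\epsilon\Big)\kappa+\Lambda.$$

(iii) It uses $N^2\cdot\mathrm{poly}(n,C,A^L,H,1/\epsilon)$ arithmetic operations, square roots and cell membership tests per step, amortised over a phase.

The factor $\gamma^{1-L}$ is 1 when $L=1$ and is less than 3 whenever $L\le H$. The agent is told neither $\phi$ nor $\epsilon_\phi$.

Part (i) applies to approximate $V^*$ aggregation. This is consistent with the counterexamples in [12], which concern the policy of a surrogate MDP at its worst history.

**Proof of Theorem 1:** By Lemma 3, on $\mathcal G$ at most $\kappa_0=m(K(J+1)+1)$ rounds lie outside quiet phases. In a quiet phase, (2), Lemma 4 and $b\le m$ give

$$\sum_k(V^*(h^k)-U_0^k)_+\le\sum_k\big(H(\epsilon_\phi+\eta)+\eta+s^k\big)\le mH(\epsilon_\phi+3\eta).\tag{8}$$

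Combining this with Lemma 5 and $(1-\gamma^L)H\le L$,

$$\sum_k\big((1-\gamma^L)V^*(h^k)-R^k\big)\le mL(\epsilon_\phi+9\eta).$$

Every other round contributes at most 1. The failure of $\mathcal G$ contributes at most 1 in expectation. Hence

$$\mathbb E\sum_{k\le\kappa}\big((1-\gamma^L)V^*(h^k)-R^k\big)\le T(\epsilon_\phi+9\eta)+\kappa_0+1.\tag{9}$$

Let $\Delta_j^k$ be the gap at step $j$ of round $k$. The Bellman equation gives

$$\mathbb E\sum_{j<L}\gamma^j\Delta_j^k=\mathbb E\big[V^*(h^k)-R^k-\gamma^LV^*(h^{k+1})\big].\tag{10}$$

The sum of (10) over $k\le\kappa$ differs from the left side of (9) by at most 1. Gaps are nonnegative, so

$$\sum_{t\le\kappa L}\mathbb E\Delta_t\le\gamma^{1-L}\big(T(\epsilon_\phi+9\eta)+\kappa_0+2\big).$$

Apply (1) at time $\kappa L$, and charge 1 for each of the fewer than $L$ remaining steps. This proves (i) with $\Lambda=3H(\kappa_0+3)+L$, which has the stated order.

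For (ii), the quantities in (10) are nonnegative, so the left side of (9) is at least $-1$. With Lemma 5 and $1/(1-\gamma^L)\le H$, this yields

$$\mathbb E\sum_{k\le\kappa}(U_0^k-V^*(h^k))\le H(6\eta\kappa+\kappa_0+2).$$

By (8),

$$\mathbb E\sum_{k\le\kappa}(V^*(h^k)-U_0^k)_+\le\kappa H(\epsilon_\phi+3\eta)+\kappa_0+1.$$

Now use $|y|=y+2(-y)_+$ and $12H\eta\le\epsilon$.

For (iii), total demand is a polynomial of degree at most two between consecutive points of $\Theta$, so a price costs $O(M/\eta)$ operations. Evaluating $\bar V$ costs $O(KJ)$. There are at most $|\mathcal F|KN$ running sums (7), and the untested cells of a ceiling are found once, at cost $O(mN)$. To keep these bounds off $\mathcal G$, the agent can decline any change that would exceed the limits in Lemma 3. □

#### The event $\mathcal G$

Let $\mathbb E_k$ denote expectation given everything before the coin $e^k$ is drawn. Let $\mathbb E_k^{\mathrm u}$ and $\mathbb E_k^\pi$ condition further on $e^k=1$ and $e^k=0$ respectively. Within a round, the prices and the distributions $\pi_j$ are the same functions of the history in both cases. Put

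$$\delta_j=(W(x_j)-U_j)_+\quad(0\le j\le L),\qquad Y=R+\gamma^L\bar V(x_L)\in[0,1].$$

For each completed phase, consider the sums over $k$ of the following terms:

(a) $e\,s\,\delta_j\,[a_j=a^\circ(x_j)]\,(y_j-U_j)$,(b) the gain of the house for step $j$,

(c) $Y$,

(d) the summand in (7),

(e) $[k<m,\ k+1\in I_v,\ x_0^{k+1}\in c]$.

There is one sum of types (a) and (b) for each $j<L$. There is one of type (d) for each claim, current ceiling and cell. There is one of type (e) for each $v\in\Theta$ and $c\in\mathcal C\cup\{\mathcal X\}$.

Each term lies in $[-1,1]$ and is determined by the end of round $k$. Let $\mathcal G$ be the event that every sum is within $z$ of the sum of the $\mathbb E_k$-expectations of its terms.

By the Azuma–Hoeffding inequality, a given sum fails with probability at most $2\exp(-z^2/2m)=2\exp(-2\ell)$. There are at most $T$ phases and $T$ ceilings, and $L\le T$ if any phase is completed. So there are at most $5MT^2$ sums, and $P(\mathcal G)\ge1-1/T$.

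#### Proof of Lemma 2

In one round, the total balance of the accounts for step $j$ changes by

$$\lambda e\,(y_j-U_j)\big(d_j(a_j,U_j)-\omega_jB_j(\ast)\pi_j(a_j)\big).$$

If $U_j>0$, the last factor is zero. If $U_j=0$, it is nonpositive and $y_j-U_j\ge0$. So the total never exceeds $M$.

All balances stay positive, so none exceeds $M$. Since $\ln(1+y)\ge y-y^2$ for $|y|\le\frac12$, the gains of an account sum to at most $\lambda^{-1}\ln M+\lambda m\le z$. □

#### Proof of Lemma 3

Suppose (7) holds. By (d), the conditional expectations of its terms have positive sum. In some round, therefore, $\mathbb E_k^{\mathrm u}[x_L\in c\setminus X_\nu]>\beta$. By (4),

$$\mu(c\setminus X_\nu)>\beta/C=1/J.$$

Each exemption thus raises $\mu(X_\nu)$ by more than $1/J$, and a ceiling has at most $J$ of them.

Now take a ceiling $\nu$ of height $v$. Let $\bar V_\nu$ be the function $\bar V$ during the phase that created it. Let $X_\nu^{\rm end}$ be its exempt set at the end of the agent's life, and put

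$$F_\nu=\{x:\bar V_\nu(x)>v\}\setminus X_\nu^{\rm end}.$$

For the phase that created $\nu$, define a measure on $\mathcal X$ by

$$\rho(\{\xi\})=\sum_{k<m}\mathbb E_k[k+1\in I_v,\ x_0^{k+1}=\xi].$$

It is supported on $\{\bar V_\nu>v\}$, and $\rho\le mC\mu$ pointwise by (4). By (e), $\rho(\mathcal X)\ge\eta m-1-z$, and $\rho(c)\le b+z$ for every cell $c$ untested for $\nu$. Only untested cells are exempted, so by (6),

$$mC\mu(F_\nu)\ge\rho(F_\nu)\ge\eta m-1-z-J(b+z)\ge\eta m-3Jb\ge\eta m/2.$$

Let $\nu'$ be a later ceiling of the same height. Any $x$ with $\bar V_{\nu'}(x)>v$ was exempt from $\nu$ at that time, so $F_{\nu'}\subseteq X_\nu^{\rm end}$. The sets $F_\nu$ of a given height are therefore disjoint, and there are at most $2C/\eta$ of them. Fewer than $1/\eta$ heights can occur, so there are at most $K$ ceilings. □

#### Proof of Lemma 4

We prove the lemma by induction over phases, together with the following invariant.

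> For every ceiling $\nu$, each cell of $\phi$ on which $W>v_\nu$ is untested for $\nu$.

The invariant holds initially, and exemptions do not affect it. Consider a phase that begins with the invariant true and in which the reach test does not fire. Define

$$\Phi_j=\sum_k\mathbb E_k^{\mathrm u}[s\,\delta_j^2],\qquad0\le j\le L.$$

*From one step to the next.* Let $\theta_i$ and $a_i^\circ$ be the values of $W$ and $a^\circ$ on $c_i$. Define the claims

$$g_i=(c_i,a_i^\circ,\theta_i),\qquad f_i=(c_i,a_i^\circ,(\theta_i-\eta)_+).$$

Then $\sum_iu_{f_i}(x_0,U_0)=s$, and term (a) is the total gain of the accounts $(f_i,g_{i'})$ for step $j$. There are at most $n^2$ of these. By Lemma 2 and $\mathcal G$, the conditional expectations of (a) sum to at most $(n^2+1)z\le2n^2z$.

Fix the history at step $j$, and let $\mathbb E^\circ$ condition on $a_j=a^\circ(x_j)$. Since $U_{j+1}\ge W(x_{j+1})-\delta_{j+1}$, inequality (3) gives

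$$\delta_j\,\mathbb E^\circ[y_j-U_j]\ge\delta_j^2-\delta_j\mathbb E^\circ\delta_{j+1}\ge\tfrac12\big(\delta_j^2-\mathbb E^\circ\delta_{j+1}^2\big).$$

A uniform action equals $a^\circ(x_j)$ with probability $1/A$. Also, $\mathbb E^\circ\delta_{j+1}^2$ is at most $A$ times the expectation of $\delta_{j+1}^2$ under a uniform action. Hence

$$\frac{\eta}{2A}(\Phi_j-A\Phi_{j+1})\le2n^2z.$$

Iterating, and using $A+\dots+A^L\le2A^L$,

$$\Phi_0\le A^L\big(\Phi_L+8n^2z/\eta\big).\tag{11}$$

*The last step.* If $\delta_L>0$, then $\bar V(x_L)<W(x_L)$. So $x_L\in c_{i'}\setminus X_\nu$ for some pair $(i',\nu)$ with $\theta_{i'}>v_\nu$. By Lemma 3 there are at most $nK$ such pairs, and by the invariant $c_{i'}$ is untested for $\nu$ in each.

The reach test did not fire. By (d), for every such pair and every $i$,

$$\sum_ku_{f_i}(x_0^k,U_0^k)\,\mathbb E_k^{\mathrm u}[x_L\in c_{i'}\setminus X_\nu]\le\beta\sum_ku_{f_i}(x_0^k,U_0^k)+\frac{2z}\eta.$$

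Summing over $i$ and the pairs, and using $\delta_L\le1$,

$$\Phi_L\le nK\beta\sum_ks^k+\frac{2n^2Kz}\eta.\tag{12}$$

*The first step.* If $s>0$ then $\delta_0>\eta$, so $\Phi_0\ge\eta^2\sum_ks^k$. Since $A^LnK\beta=\eta^2/2$, inequalities (11) and (12) give

$$\sum_ks^k\le\frac{2A^Ln^2z(2K+8)}{\eta^3}\le\eta b.$$

*The invariant.* Suppose the phase creates a ceiling of height $v$, and let $\theta_i>v$. Both numbers lie in $\Theta$, so $\theta_i\ge v+\eta$. An evidence point in $c_i$ comes from a round with $U_0\le v-\eta\le\theta_i-2\eta$, and hence $s\ge\eta$. There are at most $b$ such rounds, so $c_i$ is untested for the new ceiling. □

#### Proof of Lemma 5

The quantity $U_j-y_j$ is determined by the history up to $x_{j+1}$. On that history, the likelihood ratio of acting by $\pi_0,\ldots,\pi_j$ to acting uniformly is $A^{j+1}\omega_{j+1}$. The conditional expectation of the house's gain is therefore

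$$\eta A^{-j-1}\,\mathbb E_k^\pi[U_j-y_j].$$

By Lemma 2 and (b), $\sum_k\mathbb E_k^\pi[U_j-y_j]\le2A^{j+1}z/\eta$. Since $\sum_{j<L}\gamma^j(U_j-y_j)=U_0-Y$,

$$\sum_k\big(U_0^k-\mathbb E_k^\pi Y\big)\le4A^Lz/\eta.$$

We have $\mathbb E_kY\ge\mathbb E_k^\pi Y-\eta$. Using (c) and (6),

$$\sum_kU_0^k\le\sum_kR^k+\gamma^L\sum_k\bar V(x_L^k)+2\eta m.\tag{13}$$

The function $\bar V$ takes values in $\Theta$, so

$$\bar V(x_0^k)-U_0^k\le2\eta+\eta\,|\{v:k\in I_v\}|.$$

In a quiet phase every $|I_v|<\eta m$, and fewer than $1/\eta$ of these sets are nonempty. Thus

$$\sum_k\bar V(x_L^k)\le1+\sum_k\bar V(x_0^k)\le\sum_kU_0^k+4\eta m.$$

Substituting into (13) proves the lemma. □

### 4.4 U-Trees in Partially Observable Environments

We return to the setting for which U-Tree was designed. In a POMDP, the next hidden state, observation and reward depend on the past only through the current hidden state and action.

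**Corollary:** Let the environment be any POMDP with $S$ hidden states. Let $x(h)$ consist of $p$ binary functions of the last $L\le H$ actions and the observations and rewards that followed them. Suppose some decision tree on these features, with depth $D$ and $n$ leaves, is an aggregation with error $\epsilon_\phi$. Then ART achieves

$$\frac{\mathrm{Loss}(T)}T\le\frac{3\epsilon_\phi}{1-\gamma}+\epsilon\qquad\text{for all lifetimes }T\ge\mathrm{poly}(S,A^L,n,H,1/\epsilon,D\log(2p+1)).$$

It uses $(2p+1)^{2D}\,\mathrm{poly}(S,A^L,n,H,1/\epsilon)$ operations per step.

**Proof:** Take as cells the conjunctions of at most $D$ features or their negations, so $N\le(2p+1)^D$.

Fix a window of $L$ actions, observations and rewards. From any history and under any policy, its probability is at most the sum, over hidden starting states, of the probability of its observations and rewards given its actions. For each starting state and action sequence these probabilities sum to 1. So the coverage of windows at lag $L$ is at most $SA^L$, and passing to a function of the window cannot increase it. Apply Theorem 1 with accuracy $\epsilon/6$. □

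The number of possible observations can be exponential in $p$, while the experience needed is only polylogarithmic in $p$. The time is polynomial for fixed depth and quasi-polynomial for depth $O(\log n)$.

Exponential dependence on $L$ is necessary. The example in Section 3.3.2 is a POMDP with $2q$ hidden states, $L=q$ and an exact tree with $O(q^2)$ leaves.

The dependence on $D$ meets a known computational barrier. Let the features be fresh uniform bits, and reward the agent for predicting a noisy parity of $D$ of them. Then $C=L=1$, and a tree of depth $D$ is an exact $Q^*$ aggregation. An agent with small loss distinguishes the noisy parity from random labels. The best algorithms I know for this task take time $p^{\Omega(D)}$ when $D$ is small relative to $p$ [19].

## 5 Conclusion

An agent can benefit from the best value aggregation in an exponentially large family without searching that family. Under a coverage condition, it is enough to keep an account for each pair of claims about cells. The aggregated process need not be Markov, and no value function other than the optimal one need be representable.

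The results also bear on the choice of splitting criterion raised in [12]. Tests on backed-up values can wait exponentially long for their first split. ART avoids this by also distinguishing cells that it has learned to reach but has not yet tested.

There are three limitations. The exponents in Theorem 1 are large and have not been optimised. The guarantee is on average loss, and does not bound the total number of mistakes as MERL's does. Finally, ART learns values and actions along its own history but does not output the smallest tree. It remains open whether that tree can be recovered within the same resources.
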